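# ON THE WHITE NOISE APPROXIMATION OF SPECTRAL DENSITY ESTIMATION NEAR ZERO POINTS OF THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A sample of size $n$ from a zero-mean stationary Gaussian series is asymptotically equivalent, in Le Cam's sense, to an observation of its log-spectral density in white noise, provided the spectral density is smooth and bounded away from zero. We determine how close to zero it may come. Consider a Hölder ball of any smoothness $\beta>1/2$ and fixed radius greater than one, restricted to spectral densities that are at least $\varepsilon\in(0,1]$. The squared Le Cam distance over this class has the exact order
$$\min\{1,\ n^{-(2\beta-1)/(2\beta+1)}\varepsilon^{-4/(2\beta+1)}+n^{-1}\varepsilon^{-1/2}\}.$$
Hence equivalence holds if and only if $\varepsilon\, n^{\min\{(2\beta-1)/4,\,2\}}\to\infty$. For $\beta<9/2$ the obstruction is a wide band of low power, while for $\beta>9/2$ it is a single quadratic near-zero. We also bound the distance from above for every set of positive spectral densities in a Hölder ball.

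*Key words and phrases.* Asymptotic equivalence, Le Cam distance, overdifferencing, prewhitening, spectral density, time series.

## 1. INTRODUCTION

Estimation of a probability density function (p.d.f.) and of a spectral density function (s.d.f.) have been studied side by side since the 1950s; see Rosenblatt [17]. The strongest form of the analogy is that both problems reduce to the observation of a signal in Gaussian white noise.

To state this, let $\mathcal E=(P_f)_{f\in\Theta}$ and $\mathcal G=(Q_f)_{f\in\Theta}$ be two experiments. The deficiency and the Le Cam distance are
$$\delta(\mathcal E,\mathcal G)=\inf_{\mathsf K}\sup_{f\in\Theta}\|\mathsf KP_f-Q_f\|_{TV},\qquad \Delta(\mathcal E,\mathcal G)=\max\{\delta(\mathcal E,\mathcal G),\delta(\mathcal G,\mathcal E)\},$$
where $\mathsf K$ runs over Markov kernels and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. For losses in $[0,1]$, every procedure in one experiment has a counterpart in the other with the same risk up to $\Delta$; cf. [12]. Asymptotic equivalence means that $\Delta\to0$. The two classical results are as follows.

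- **(A)** Let $X_1,\dots,X_n$ be i.i.d. with p.d.f. $f$ on $[0,1]$. Nussbaum [13] proved asymptotic equivalence to $dY=\sqrt f\,dx+(4n)^{-1/2}dW$, where $W$ is Brownian motion.

- **(B)** Let $X_1,\dots,X_n$ come from a zero-mean stationary Gaussian series with autocovariance $\gamma(k)=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)d\lambda$, where $f\in\Theta$. Call this experiment $\mathcal E_n(\Theta)$. Golubev, Nussbaum and Zhou [10] proved asymptotic equivalence to the experiment $\mathcal G_n(\Theta)$ of observing
$$dY(\lambda)=\log f(\lambda)\,d\lambda+(2\pi/n)^{1/2}dW(\lambda),\qquad \lambda\in[0,\pi].\tag{1.1}$$

Both theorems require smoothness above $1/2$ and a fixed positive lower bound on $f$. Paparoditis and Politis [14] studied kernel estimators at a point where $f$ vanishes. They found that the usual limit theory changes there, and that settings (A) and (B) no longer behave alike. This raises a question about all procedures at once: how near to zero can $f$ be before the standard theory stops describing the data?

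In setting (A), Ray and Schmidt-Hieber [15] [16] answered this question, with matching bounds on the Le Cam distance for smoothness $1/2<\beta\le1$. In setting (B), Dahlhaus [6] studied tapered estimators for spectra whose troughs deepen with $n$, and the equivalence of [10] was extended to locally stationary series in [3]. These works do not determine how small $f$ may be in (1.1). The problem is harder than in (A) because a low spectral density makes the covariance matrix ill conditioned, and because the sample has no independent parts.

We find the exact order of the Le Cam distance in setting (B) over Hölder balls with a lower bound $\varepsilon$. The result holds for every $\beta>1/2$, uniformly in $\varepsilon\in(0,1]$. The critical lower bound is $n^{-(2\beta-1)/4}$ for $\beta\le9/2$, and $n^{-2}$ for $\beta\ge9/2$.

Throughout, the series is Gaussian with mean zero, and $\beta>1/2$ and $M>1$ are fixed. Let $b$ be the largest integer strictly less than $\beta$. The Hölder ball $\mathcal H$ consists of the even $2\pi$-periodic functions with
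$$\|f\|_\infty+\sup_{x\ne y}\frac{|f^{(b)}(x)-f^{(b)}(y)|}{|x-y|^{\beta-b}}\le M.$$
We write $\Delta_n(\Theta)=\Delta(\mathcal E_n(\Theta),\mathcal G_n(\Theta))$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$ and $M$.

Section 2 gives an upper bound for arbitrary parameter sets and applies it to overdifferencing. Section 3 gives the exact order and compares it with setting (A). The proofs are collected in Section 4.

## 2. ARBITRARY SETS OF POSITIVE SPECTRAL DENSITIES

### 2.1. Asymptotic Results.

For a strictly positive $f\in\mathcal H$, define
$$R_n(f)=n^{-\frac{2\beta-1}{2\beta+1}}\int_0^\pi f^{-\frac4{2\beta+1}}\,d\lambda+\frac1n\int_0^\pi\Big(\frac{f'}f\Big)^2d\lambda,\tag{2.1}$$
where the second term is omitted if $\beta\le2$.

**Theorem 2.1.** *Let $\beta>1/2$. For every $n$ and every nonempty set $\Theta$ of strictly positive members of $\mathcal H$,*
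$$\Delta_n(\Theta)^2\le C\sup_{f\in\Theta}R_n(f).$$

The set $\Theta$ may depend on $n$, and the frequencies at which $f$ is small need not be known.

The bound has a simple interpretation. Divide $[0,\pi]$ into the narrowest bands on which the level of $f$ has to be estimated separately. A band containing $N$ Fourier frequencies yields an estimate with skewness of order $N^{-1/2}$, and contributes $1/N$ to the squared distance. The usual bandwidth $(f^2/n)^{1/(2\beta+1)}$ gives the first term of (2.1). For $\beta>2$, a trough of $f$ can be much narrower than this bandwidth, and such troughs give the second term.

### 2.2. An Application.

The spectral zero points considered in [14] are quadratic. To describe spectra close to such a zero, fix a small $c_0>0$. Let $\mathcal Q(\varepsilon)$ be the set of $f\in\mathcal H$ such that, for some $\lambda_0\in[0,\pi]$,
$$f(\lambda)\ge c_0\{\varepsilon+(\lambda-\lambda_0)^2\},\qquad\lambda\in[0,\pi].$$

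**Corollary 2.1.** *Let $\beta\ge2$, let $c_0$ be sufficiently small in terms of $\beta$ and $M$, and let $\varepsilon_n\in(0,1]$. Then $\Delta_n(\mathcal Q(\varepsilon_n))\to0$ if and only if $n^2\varepsilon_n\to\infty$.*

For example, suppose that a stationary series plus a small integrated component has been differenced. Then $X_t=\xi_t-\xi_{t-1}+\sqrt\eta\,V_t$ with independent stationary Gaussian series $\xi$ and $V$, and
$$f=2(1-\cos\lambda)f_\xi+\eta f_V.$$
Overdifferencing corresponds to $\eta=0$. Let $f_\xi$ and $f_V$ range over a Hölder ball with $\beta\ge2$ and a fixed positive lower bound, and let $\eta$ range over $[\varepsilon_n,1]$. The resulting spectra lie in $\mathcal Q(\varepsilon_n)$ for suitable $M$ and $c_0$.

Thus (1.1) describes all inference with bounded loss in this model whenever $n^2\varepsilon_n\to\infty$. The scale $n^{-2}$ is familiar from the MA(1) model with a root near the unit circle [7]. Corollary 2.1 shows that unknown smooth factors and an unknown location of the trough do not move this boundary.

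## 3. SPECTRAL DENSITIES WITH A DECREASING LOWER BOUND

### 3.1. Asymptotic Results.

We now place no restriction on the shape of the set where $f$ is small. Let $\Sigma(\varepsilon)=\{f\in\mathcal H: f\ge\varepsilon\}$, and put
$$r_n(\varepsilon)=\min\Big\{1,\ n^{-\frac{2\beta-1}{2\beta+1}}\,\varepsilon^{-\frac4{2\beta+1}}+\frac1{n\sqrt\varepsilon}\Big\}.$$

**Theorem 3.1.** *Let $\beta>1/2$ and $M>1$. There is an $n_0=n_0(\beta,M)$ such that, for all $n\ge n_0$ and all $\varepsilon\in(0,1]$,*
$$c\,r_n(\varepsilon)\le\delta\big(\mathcal E_n(\Sigma(\varepsilon)),\mathcal G_n(\Sigma(\varepsilon))\big)^2\le\Delta_n(\Sigma(\varepsilon))^2\le C\,r_n(\varepsilon).$$
*In particular, for $\varepsilon_n\in(0,1]$, the two experiments are asymptotically equivalent over $\Sigma(\varepsilon_n)$ if and only if*
$$\varepsilon_n\,n^{\min\{(2\beta-1)/4,\ 2\}}\to\infty.\tag{3.1}$$

For fixed $\varepsilon$, convergence to zero is due to [10], and Theorem 3.1 shows that its rate is $n^{-(2\beta-1)/(4\beta+2)}$.

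The direction of the lower bound matters. When (3.1) fails, there are decision problems with bounded loss in which the white noise model promises a risk that no procedure based on the series can attain.

### 3.2. An Application.

Theorem 3.1 measures how the analogy between settings (A) and (B) breaks down. For $1/2<\beta\le1$, and under conditions on the parameter set, the squared distance in setting (A) was found in [15] to have the order
$$\min\Big\{1,\ n^{-\frac{2\beta-1}{2\beta+1}}\sup_f\int f^{-\frac{2\beta+3}{2\beta+1}}\Big\}.$$
If the p.d.f. may equal $\varepsilon$ on a fixed interval, the critical value of $\varepsilon$ in this expression is $n^{-(2\beta-1)/(2\beta+3)}$.

The critical value $n^{-(2\beta-1)/4}$ for the s.d.f. is always smaller. For Lipschitz functions the two values are $n^{-1/5}$ and $n^{-1/4}$. The reason is that an interval of low probability density contains few observations, whereas a band of low spectral density keeps its Fourier frequencies.

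For $\beta=4$, the smoothness used in [14], the critical value is $n^{-7/4}$ over $\Sigma(\varepsilon)$ and $n^{-2}$ over $\mathcal Q(\varepsilon)$. From $\beta=9/2$ on, the two classes have the same critical value, and further smoothness does not lower it.

## 4. PROOFS

The upper bound follows the localization strategy of [13] [10], combined with prewhitening [1]. A filter estimated from the start of the series is used to cut the series in two without discarding observations. Each part is then nearly diagonalized in a basis adapted to the filter.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2/2\le\|P-Q\|_{TV}\le H$, and that $H^2$ is subadditive over products. We also use the standard bound (see [8])
$$\|N(0,A)-N(0,B)\|_{TV}\le C\|B^{-1/2}(A-B)B^{-1/2}\|_{HS}.\tag{4.1}$$
The *error* of a kernel is the total variation distance between its output and the target law. Put $\alpha=\min(\beta,1)$ and $\langle t\rangle=1+n\operatorname{dist}(t,2\pi\mathbb Z)$. For an interval $J$, let $N_J=n|J|$, and let $3J$ be the concentric interval of triple length.

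Fix a power of two $K\ge2\beta+2$. Let $d$ be a member of $\mathcal H$ or a difference of two members. Let $A$ denote either $|J|^{-1}\int_J|d|$ or $\max_i|d(\xi_i)|$, where one point $\xi_i$ is taken in each of the $K$ equal parts of $J$. Then, for $x\in J$ and $t\in\mathbb R$,
$$|d(x)|\le C(A+|J|^\beta),\qquad |d(x+t)-d(x)|\le C(A+|J|^\beta)\sum_{j=1}^b\Big(\frac{|t|}{|J|}\Big)^j+C|t|^\beta.\tag{4.2}$$
Indeed, the Taylor polynomial of degree $b$ at $x$ differs from $d$ on $J$ by at most $C|J|^\beta$. Its coefficients are bounded by equivalence of norms in the first case, and by Lagrange interpolation at alternate points $\xi_i$ in the second.

Until the end of the proof of Theorem 2.1, put $R=\sup_\Theta R_n(f)$. Since $\Delta_n\le1$, we may assume that $R$ is below a small constant. This forces $n$ to be large.

Call a dyadic subinterval $J$ of $[0,\pi]$ *good* for $f$ if
$$\max_{3J}f\le2\min_{3J}f\qquad\text{and}\qquad|J|^\beta\le N_J^{-1/2}\min_{3J}f.\tag{4.3}$$
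The maximal good intervals, called the *cells* of $f$, form a finite partition of $[0,\pi]$. Let $\mathcal T(f)$ consist of the cells and their dyadic ancestors. Let $N_f(x)=N_J$ for $x$ in the cell $J$, extended evenly and periodically.

**Lemma 4.1.** *For $f\in\Theta$ we have $\sum_{J\in\mathcal T(f)}N_J^{-1}\le CR$. In particular, $N_f\ge c/R$ and $n\int_0^\pi N_f^{-2}\le CR$. Moreover,*
$$\Big|\frac{f(x+t)}{f(x)}-1\Big|+\Big|\frac{f(x)}{f(x+t)}-1\Big|\le\frac{C\langle t\rangle^{2\beta}}{N_f(x)}.\tag{4.4}$$

**Proof of Lemma 4.1:** The sum over $\mathcal T(f)$ is at most $4/3$ of the sum over the cells. The latter is $n^{-1}\int_0^\pi|J(x)|^{-2}dx$, where $J(x)$ is the cell containing $x$. As $n$ is large, $[0,\pi]$ is not good, so $J(x)$ has a parent $J'$ that violates (4.3).

If $J'$ violates only the second condition, then
$$|J(x)|^{-2}\le C\{n/f(x)^2\}^{2/(2\beta+1)}.\tag{4.5}$$
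This accounts for the first term of (2.1).

Suppose that $J'$ violates the first condition and that $\beta>2$. Then $\int_{3J'}|f'/f|\ge\log2$, so $|J(x)|^{-1}$ is at most a constant times the Hardy–Littlewood maximal function of $f'/f$ at $x$. The $L_2$ maximal inequality gives the second term of (2.1).

Suppose instead that $\beta\le2$, and put $\ell=f(x)^{1/\beta}$. If $\beta>1$, positivity and Taylor's formula give $|f'(x)|\le C\ell^{\beta-1}$. So, for every $\beta\le2$, we have $|f(x+t)/f(x)-1|\le1/4$ for $|t|\le c\ell$. A violation of the first condition therefore implies $|J(x)|\ge c\ell$. Integrating near $x$ in (2.1) also gives $R\ge c(n\ell)^{-(2\beta-1)/(2\beta+1)}$, so $n\ell\ge1$. These two facts yield (4.5) again.

For (4.4), apply (4.2) with $d=f$ and $|t|\le\pi$ on the cell of $x$. By (4.3),
$$|t|^\beta/f(x)\le(n|t|)^\beta N_f(x)^{-\beta-1/2}.$$
Since $\beta>1/2$, the first term of (4.4) is at most $C\langle t\rangle^\beta/N_f(x)$. The same bound at $x+t$ gives $f(x)/f(x+t)\le C\langle t\rangle^\beta$. The product of these two bounds controls the second term. $\square$

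Fix an even $C^\infty$ function $\psi$ supported in $[-1/10,1/10]$ with $\psi(0)=1$. Put $\Omega(t)=(2\pi)^{-1}\sum_k\psi(k/n)e^{ikt}$. By Poisson summation, $|\Omega^{(j)}(t)|\le C_{j,L}\,n^{j+1}\langle t\rangle^{-L}$ for all $j$ and $L$. A polynomial $q$ is identified with the function $q(e^{ix})$.

**Lemma 4.2.** *For each $g\in\Theta$ there is a real polynomial $q=q_g$ of degree at most $n/10$, with no zeros in the closed unit disk and with $q(0)>0$, such that*
$$\big|g|q|^2-1\big|\le C/N_g.$$
*Its odd continuous phase $\theta(x)=\arg q(e^{ix})$ satisfies $\int_0^\pi\theta'^2\le CnR$ and $\|\theta'\|_\infty\le Cn\sqrt R$.*

**Proof of Lemma 4.2:** Let $Q=\Omega*(1/g)$. From (4.4) we get $|gQ-1|\le C/N_g$, and $|gQ^{(j)}|\le Cn^j/N_g$ for $j=1,2$. Thus $Q$ is positive and even, and the Fejér–Riesz theorem gives $Q=|q|^2$.

The function $L=\log Q$ satisfies $|L^{(j)}|\le Cn^j/N_g$ for $j=1,2$, and $2\theta'$ is the conjugate function of $L'$. Hence $4\|\theta'\|_2^2=\|L'\|_2^2\le CnR$. Splitting the conjugate function integral at distance $1/n$ gives
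$$\|\theta'\|_\infty\le C\big(n^{-1}\|L''\|_\infty+\sqrt n\,\|L'\|_2\big)\le Cn\sqrt R.\qquad\square$$

We next describe the basis. Let $n/3\le m\le n$, and put $\varphi(x)=mx-2\theta(x)$, so that $\varphi'=m(1+O(\sqrt R))$. The function $e^{i\varphi}$ is the boundary value of the Blaschke product $z^mq(1/z)/q(z)$. Its model space is $\{p/q:\deg p<m\}\subset L_2[-\pi,\pi]$, with reproducing kernel
$$k_y(x)=\frac{1-e^{i(\varphi(x)-\varphi(y))}}{2\pi(1-e^{i(x-y)})}.$$

There are $m$ points $x_j\in(-\pi,\pi]$ with $e^{i\varphi(x_j)}=-1$. They are symmetric modulo $2\pi$, and their spacings are of order $1/n$. The functions $e_j=k_{x_j}/\|k_{x_j}\|_2$ form an orthonormal basis of the model space, known as Clark's basis [5]. The formula for $k_y$ gives
$$|e_j(x)|^2\le Cn\langle x-x_j\rangle^{-2},\qquad\sum_j|e_j(x)|^2\le Cn.\tag{4.6}$$

Write $qe_j=\sum_{t=0}^{m-1}c_{jt}e^{itx}$ and $\zeta_j=\sum_tc_{jt}X_{t+1}$. These statistics are in one-to-one correspondence with $X_1,\dots,X_m$, and
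$$E\zeta_j\bar\zeta_k=\int_{-\pi}^\pi e_j\bar e_k\,f|q|^2dx.\tag{4.7}$$
Opposite points $x_j$ give complex conjugate statistics. A fixed unitary change of coordinates therefore makes the vector $\zeta$ real, so that (4.1) applies to the matrices (4.7).

The loss needed for the preliminary estimator is
$$D(f,g)=\min\Big\{1,\ n\int_0^\pi(f/g-1)^4\Big\}.$$

**Lemma 4.3.** *Let $n/20\le m\le n$. In each of $\mathcal E_m(\Theta)$ and $\mathcal G_m(\Theta)$ there is an estimator $\hat g$, with countably many values in $\Theta$, such that $E_fD(f,\hat g)\le CR$ for all $f\in\Theta$.*

**Proof of Lemma 4.3:** For an interval $I$, let $\mu_I(f)$ be the arithmetic mean of $f$ over $I$ in the case of $\mathcal E_m$, and the geometric mean in the case of $\mathcal G_m$. We first construct statistics $\hat\mu_I$ such that, whenever $I$ is one of the $K$ equal parts of some $J\in\mathcal T(f)$,
$$\big(E_f|\hat\mu_I-\mu_I(f)|^4\big)^{1/4}\le CN_J^{-1/2}F,\qquad F=\mu_I(f)+|J|^\beta.\tag{4.8}$$
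In $\mathcal G_m$, the statistic $\exp(|I|^{-1}\int_IdY)$ has this property.

In $\mathcal E_m$, take a nonzero real taper $\psi_1\in C_c^\infty(0,1)$. Put
$$\Xi(x)=c_m\sum_t\psi_1(t/m)X_te^{-itx},\qquad\hat\mu_I=|I|^{-1}\int_I|\Xi(x)|^2dx,$$
where $c_m$ makes the transfer function of $\Xi(x)$ have unit $L_2$ norm. At frequency $\lambda$ this transfer function is bounded by $C_L\sqrt n\,\langle\lambda-x\rangle^{-L}$ for every $L$. For $x\in I$, (4.2) gives
$$f(x)\le CF,\qquad|f(x+t)-f(x)|\le CFN_J^{-1/2}\langle t\rangle^\beta.$$
So the bias is at most $CFN_J^{-1/2}$, and $|E\,\Xi(x)\overline{\Xi(\pm y)}|\le CF\langle x\mp y\rangle^{-1}$. By Gaussianity,
$$\operatorname{Var}\hat\mu_I\le\frac{CF^2}{|I|^2}\int_I\int_I\big(\langle x-y\rangle^{-2}+\langle x+y\rangle^{-2}\big)dx\,dy\le\frac{CF^2}{N_J}.$$
The $L_4$ and $L_2$ norms of a centered Gaussian quadratic form are comparable, and (4.8) follows.

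For $g\in\Theta$ define
$$s_J(g)=\max_I\frac{|\hat\mu_I-\mu_I(g)|}{\mu_I(g)+|J|^\beta},\qquad\Psi(g)=\sum_{J\in\mathcal T(g)}N_J\,s_J(g)^4,$$
where the maximum is over the $K$ parts of $J$. By (4.8) and Lemma 4.1, $E_f\Psi(f)\le CR$.

Choose $\hat g$ with $\Psi(\hat g)\le\inf_\Theta\Psi+R$. Only finitely many trees occur, and for each tree $\Psi$ is continuous in finitely many means $\mu_I(g)$. Thus $\hat g$ can be chosen measurably from a fixed countable subset of $\Theta$.

Suppose that $\Psi(f)\le1$. The minimal members of $\mathcal T(f)\cap\mathcal T(\hat g)$ partition $[0,\pi]$. Each such $J$ is a cell of $f$ or of $\hat g$; call that function $f_*$. The number $s=s_J(f)+s_J(\hat g)$ is at most $CR^{1/4}$, and $|J|^\beta\le\min_Jf_*$. Hence $\mu_I(f)/\mu_I(\hat g)=1+O(s)$ for each part $I$ of $J$.

For either kind of mean, this ratio is a value of $f/\hat g$ at some point of $I$. Applying (4.2) to $d=f-\hat g$ at these points gives
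$$\sup_J|f-\hat g|\le C(s+N_J^{-1/2})\min_Jf_*.$$
The factor in front of $\min_Jf_*$ is small, so $\sup_J|f/\hat g-1|\le C(s+N_J^{-1/2})$. Summing over $J$ gives $D(f,\hat g)\le C(\Psi(f)+R)$. This inequality is trivial when $\Psi(f)>1$, and the lemma follows on taking expectations. $\square$

The next lemma passes from gamma to normal variables. Its dyadic scheme follows [2] and [4]; see also [11]. We use maximal couplings in place of quantile transforms.

Let $\kappa$ be a measure on $[0,\pi]$ whose density $\kappa'$ lies between $cn$ and $Cn$. For a bounded function $u$, the *gamma experiment* observes a Poisson process on $[0,\pi]\times(0,\infty)$ with intensity
$$\kappa(dx)\,s^{-1}\exp(-se^{-u(x)})\,ds.$$
If $u$ is constant on an interval $B$, the sum $S_B$ of the second coordinates over $B$ has the law $e^u\,\mathrm{Gamma}(\kappa(B))$. It is sufficient for that constant, because the configuration divided by $S_B$ is independent of $S_B$ and has a law free of $u$.

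The *normal experiment* observes $u\sqrt{\kappa'}\,dx+dW$. In both experiments,
$$H^2(P_u,P_{\tilde u})\le\tfrac14\int(u-\tilde u)^2d\kappa.\tag{4.9}$$
In the gamma case this holds because the squared Hellinger distance between the intensities is $\int2\log\cosh((u-\tilde u)/2)\,d\kappa$.

**Lemma 4.4.** *Let $[0,\pi]$ be partitioned into intervals $J$ with $\kappa(J)\ge1$. There are kernels in both directions between the gamma and normal experiments, depending only on $\kappa$ and the partition, with the following property. If $a_J\le1$ and*
$$|u(x)-u(y)|\le a_J(|x-y|/|J|)^\alpha\qquad(x,y\in J)$$
*for each $J$, then their squared errors are at most $C\sum_J(N_J^{-1}+N_Ja_J^4)$.*

**Proof of Lemma 4.4:** By independence, it is enough to bound $H^2$ for one $J$. Bisect $J$ repeatedly into parts of equal $\kappa$-mass, until the masses lie in $[1,2)$. For a block $B$, let $u_B$ be the $\kappa$-average of $u$ and let $o_B$ be its oscillation. The blocks of generation $i$ satisfy
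$$\sum_B\{o_B^2+\kappa(B)o_B^4\}\le C2^{-i(2\alpha-1)}(a_J^2+N_Ja_J^4).\tag{4.10}$$
These bounds and their square roots are summable in $i$. Note also that $a_J^2\le N_J^{-1}+N_Ja_J^4$.

By (4.9) and (4.10), we may replace $u$ by $u_B$ on each terminal block. For a block $B$ with halves $B'$ and $B''$, put
$$k=\kappa(B)/2,\qquad d=u_{B'}-u_{B''},\qquad\vartheta_B=d\sqrt{k/2}.$$
By sufficiency, the normal experiment reduces to independent variables $N(u_J,1/\kappa(J))$ and $N(\vartheta_B,1)$, with $B$ running over the nonterminal blocks. The gamma experiment reduces to $S_J$ and the contrasts $T_B=\sqrt{k/2}\,\log(S_{B'}/S_{B''})$. We compare these in three steps.

*(i) The contrasts are nearly independent.* Suppose that $S_{B'}=e^{u_B+d/2}G'$ and $S_{B''}=e^{u_B-d/2}G''$, with independent $\mathrm{Gamma}(k)$ variables $G'$ and $G''$. Then $G=G'+G''$ is independent of $t=\log(G'/G'')$, and
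$$S_B=e^{u_B}G\{\cosh(d/2)+\sinh(d/2)\tanh(t/2)\},\qquad T_B=\vartheta_B+t\sqrt{k/2}.$$
The logarithm of the factor in braces is $O(d^2+|dt|)$, and $Et^2\le C/k$. By (4.9), applied conditionally on $t$, deleting this factor costs at most $C(d^2+kd^4)$ in $H^2$.

Make this replacement one generation at a time, starting from the finest. By (4.10) and the triangle inequality for $H$, the total cost in $H^2$ is at most $C(a_J^2+N_Ja_J^4)$. We may therefore treat $S_J\sim e^{u_J}\mathrm{Gamma}(\kappa(J))$ and all the $T_B$ as independent, where $T_B-\vartheta_B$ has density
$$p_k(z)=c_k\cosh(z/\sqrt{2k})^{-2k}.$$

*(ii) Each contrast can be made nearly normal.* Let $p_\infty$ be the standard normal density. Stirling's formula and $(\log p_k)'=-\sqrt{2k}\tanh(z/\sqrt{2k})$ give, uniformly in $k\ge1$,
$$p_k\le Ce^{-\sqrt2|z|},\quad|(\log p_k)'|\le|z|,\quad\Big|\log\frac{p_k}{p_\infty}\Big|\le\frac{C(1+z^4)}k,\quad\Big|\Big(\log\frac{p_k}{p_\infty}\Big)'\Big|\le\frac{C|z|^3}k.$$
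Let $(T,Z)$ be a maximal coupling of $p_k$ and $p_\infty$, and use its two conditional laws as kernels. We claim that they map $p_k(\cdot-\vartheta)$ to $p_\infty(\cdot-\vartheta)$ and back with
$$H^2\le C(\vartheta^2+\vartheta^4)/k.\tag{4.11}$$

For $|\vartheta|\le1$, put $\ell_k(z)=\{p_k(z-\vartheta)/p_k(z)\}^{1/2}$, and define $\ell_\infty$ likewise. Tilt the coupling by $\ell_k(T)^2$ and by $\ell_\infty(Z)^2$, and take marginals. This shows that, in either direction, $H^2\le E\{\ell_k(T)-\ell_\infty(Z)\}^2$. The bounds above imply
$$(\ell_k-\ell_\infty)^2\le C\vartheta^2k^{-2}(1+z^6)e^{|z|},\qquad(\ell_k-1)^2+(\ell_\infty-1)^2\le C\vartheta^2(1+z^2)e^{|z|}.$$
Use the first inequality on $\{T=Z\}$ and the second on $\{T\ne Z\}$. On the latter event, both variables have subdensities at most
$$|p_k-p_\infty|\le Ck^{-1}(1+z^4)e^{-\sqrt2|z|}.$$
This proves (4.11) for $|\vartheta|\le1$.

For $|\vartheta|>1$, note that either kernel moves a point $z$ with probability at most $C(1+z^4)/k$, and that $\int|p_k-p_\infty|\le C/k$. The total variation error is thus at most $C\vartheta^4/k$, which proves (4.11) in this case too. At $\vartheta=\vartheta_B$ the bound is $C(d^2+kd^4)$, and (4.10) applies again.

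*(iii) The total is nearly lognormal.* Put $k=\kappa(J)$ and let $G\sim\mathrm{Gamma}(k)$. The Kullback–Leibler divergence of $N(0,1)$ with respect to the law of $\sqrt k\log(G/k)$ equals
$$\log\frac{\Gamma(k)}{\sqrt{2\pi}\,k^{k-1/2}e^{-k}}+k(e^{1/(2k)}-1)-\frac12=O(1/k).$$
So $\log(S_J/k)$ is within $C/N_J$ of $N(u_J,1/k)$ in $H^2$. $\square$

For $g\in\Theta$ with $q_g(z)=\sum_jq_jz^j$, let $U_t=\sum_jq_jX_{t-j}$ be the prewhitened series.

**Lemma 4.5.** *Fix $g\in\Theta$ and $n/3\le m\le2n/3$. For $f\in\Theta$, put $\rho=R+D(f,g)$.*

*(i) Each of $(X_1,\dots,X_m)$ and $(U_1,\dots,U_m)$ can be mapped to $\mathcal G_m$ and back by kernels that do not depend on $f$, with errors at most $C\sqrt\rho$.*

*(ii) The joint law of $(X_1,\dots,X_m)$ and $(U_{m+1},\dots,U_n)$ is within $C\sqrt\rho$, in total variation, of the product of its two marginals.*

**Proof of Lemma 4.5:** We may assume that $D(f,g)<1$. Put $v=f/g-1$, $u=\log(f/g)$ and $w=f|q_g|^2$. For a cell $J$ of $g$, let
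$$a_J=C\Big\{\Big(|J|^{-1}\int_Jv^4\Big)^{1/4}+N_J^{-1/2}\Big\}.$$
By Lemma 4.1, $a_J\le CR^{1/4}$ and
$$\sum_J(N_J^{-1}+a_J^2+N_Ja_J^4)\le C\rho.\tag{4.12}$$

Apply (4.2) to $f-g$ and to $g$, and use (4.3). If the constant in $a_J$ is large enough, we obtain, for $x\in J$ and $|t|\le|J|$,
$$|v(x)|\le a_J,\qquad|v(x+t)-v(x)|\le a_J(|t|/|J|)^\alpha,\tag{4.13}$$
and the same bounds for $u$. In particular, $1/2\le w\le2$. Lemmas 4.1 and 4.2 also give
$$n\int_{-\pi}^\pi(w-1-v)^2\le CR.\tag{4.14}$$

Let $a(x)=a_J$ for $|x|\in J$, and let $|x-y|$ denote distance on the circle. From (4.13), for all $x$ and $y$,
$$|v(x)-v(y)|\le a(x)\min\Big\{1,\frac{n|x-y|}{N_g(x)}\Big\}^\alpha+a(y)\min\Big\{1,\frac{n|x-y|}{N_g(y)}\Big\}^\alpha.$$
Since $2\alpha>1$, both $\int_0^\infty\min(1,t/N)^{2\alpha}t^{-2}dt$ and the corresponding sum over positive integers are at most $C/N$. Each cell contains at most $CN_J$ of the points $x_j$. With (4.6) and (4.12), these facts give
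$$\sum_j\int|v(x)-v(x_j)|^2|e_j(x)|^2dx+\iint\frac{|v(x)-v(y)|^2}{|x-y|^2}dx\,dy\le C\sum_Ja_J^2\le C\rho.\tag{4.15}$$

To prove (i), compare the matrix (4.7) with $\operatorname{diag}(1+v(x_j))$. By Bessel's inequality, their squared Hilbert–Schmidt distance is at most
$$\sum_j\|(w-1-v(x_j))e_j\|_2^2\le C\rho,$$
where we used (4.6), (4.14) and (4.15). By (4.1), we may replace the covariance by the diagonal one.

The $\zeta_j$ with $0<x_j<\pi$ are then independent circular complex normal variables. Their squared moduli are sufficient, with laws $e^{u(x_j)}\mathrm{Gamma}(1)$. For odd $m$ there is one more variable, at $x_j=\pi$. It is real, and half its square has the law $e^{u(\pi)}\mathrm{Gamma}(1/2)$.

Take $\kappa'=\varphi'/(2\pi)$, and cut $[0,\pi]$ at the points where $\varphi\in2\pi\mathbb Z$. Each piece contains one $x_j$ and has mass 1, except for a last piece of mass $1/2$ when $m$ is odd. Our variables are therefore equivalent to the gamma experiment for the step function with values $u(x_j)$. By (4.9) and (4.13), replacing this step function by $u$ costs at most $C\sum_Ja_J^2N_J^{1-2\alpha}\le C\rho$ in $H^2$.

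Lemma 4.4, applied to the cells of $g$, now leads to the observation $u\sqrt{\kappa'}\,dx+dW$. Replacing $\kappa'$ by $m/(2\pi)$ costs at most $Cn^{-1}\int\theta'^2\le CR$ in $H^2$. After rescaling and adding $\log g$, this is $\mathcal G_m$. Every step can be reversed with the same error bound.

The series $U$ has spectral density $w$. For it, the same argument applies with the basis defined by $\varphi(x)=mx$.

To prove (ii), note that $1/q_g$ has an absolutely summable power series. Hence $X_1,\dots,X_m$ lie in the closed span of $\{U_s:s\le m\}$. Because $1/2\le w\le2$, the sum of squared canonical correlations between this span and $U_{m+1},\dots,U_n$ is at most
$$C\sum_{k\ge1}\min(k,n)|\hat w_k|^2\le C\sum_{k\ge1}k|\hat v_k|^2+Cn\int(w-1-v)^2,$$
where hats denote Fourier coefficients. The sum on the right is comparable to the double integral in (4.15). So the right side is at most $C\rho$, and (4.1) gives (ii). $\square$

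**Proof of Theorem 2.1:** Let $m=\lfloor n/2\rfloor$, and put
$$X^{(0)}=(X_1,\dots,X_{\lfloor n/10\rfloor}),\qquad X^{(1)}=(X_1,\dots,X_m).$$
Let $\hat g$ be the estimator of Lemma 4.3 based on $X^{(0)}$. Form $U^{(2)}=(U_{m+1},\dots,U_n)$ with the filter $q_{\hat g}$. Since $q_{\hat g}(0)\ne0$, the map from the sample to $(X^{(1)},U^{(2)})$ is a bijection.

Denote the law of this pair by $P_f^*$. Let $P_f^\times$ be the law obtained when $U^{(2)}$ is computed with the same filter from an independent copy of the series. We show that
$$\|P_f^*-P_f^\times\|_{TV}\le C\sqrt R.\tag{4.16}$$
Let $t_f(g)$ be the distance in Lemma 4.5(ii) for a fixed $g$. By Lemma 4.3, $E_f\,t_f(\hat g)\le C\sqrt R$. It remains to deal with the dependence between $\hat g$ and the data.

Put $f^\circ=\Omega*f$. By (4.4), $|f^\circ/f-1|\le C/N_f$, so $f^\circ$ is the spectral density of a moving average of order at most $n/10$. Use (4.7) with $q=q_f$ and all $n$ observations. The matrix for $f$ has eigenvalues in $[1/2,2]$. By Bessel's inequality and (4.6), its squared Hilbert–Schmidt distance from the matrix for $f^\circ$ is at most $Cn\int N_f^{-2}\le CR$. So the total variation distance $d_0$ between the two laws of the sample is at most $C\sqrt R$.

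Under $f^\circ$, for each fixed $g$, the vector $U^{(2)}$ is uncorrelated with $X^{(0)}$. So is the residual $X'=X^{(1)}-E(X^{(1)}\mid X^{(0)})$. By Gaussianity, $(X',U^{(2)})$ is independent of $X^{(0)}$.

Conditionally on $X^{(0)}=x$, the distance between the law of $(X^{(1)},U^{(2)})$ and the product of its marginals is therefore $t_{f^\circ}(g)$, whatever $x$ is. We may now substitute $g=\hat g(x)$, which gives
$$\|P_{f^\circ}^*-P_{f^\circ}^\times\|_{TV}=E_{f^\circ}\,t_{f^\circ}(\hat g).$$
Changing $f^\circ$ back to $f$ changes $P^*$ by at most $d_0$ and $P^\times$ by at most $2d_0$. It changes each $t(g)$ by at most $3d_0$, and the law of $\hat g$ by at most $d_0$. This proves (4.16).

Under $P_f^\times$, apply Lemma 4.5(i) to $U^{(2)}$ conditionally on $X^{(1)}$, and average the error using Lemma 4.3. Together with (4.16), this gives
$$\Delta(\mathcal E_n,\ \mathcal E_m\otimes\mathcal G_{n-m})\le C\sqrt R.$$
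Next take a new preliminary estimator from the factor $\mathcal G_{n-m}$, and apply Lemma 4.5(i) to the independent vector $X^{(1)}$. This gives
$$\Delta(\mathcal E_m\otimes\mathcal G_{n-m},\ \mathcal G_m\otimes\mathcal G_{n-m})\le C\sqrt R.$$
The last product is equivalent to $\mathcal G_n$ by sufficiency. $\square$

The lower bound uses the following lemma. The idea of accumulating a small asymmetry over many binary problems is taken from [15]. Here the asymmetry is detected through the probability that a short list contains the true parameter.

**Lemma 4.6.** *Fix $\sigma>0$ and $A\ge1$, and let $1\le k\le N$. For $\omega\in\{0,1\}^k$, let $\mathcal Z$ observe a normal vector with mean $\sigma\omega$ and identity covariance. Let $\mathcal W$ observe finitely many independent variables $e^{\omega_iu_{ij}}\mathrm{Gamma}(w_{ij})$, where, for each $i$,*
$$|u_{ij}|\le AN^{-1/2},\qquad\Big|\sum_jw_{ij}u_{ij}^2-\sigma^2\Big|\le AN^{-3/4},\qquad\tau_i:=\sum_jw_{ij}u_{ij}^3\ge A^{-1}N^{-1/2}.$$
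*Then $\delta(\mathcal W,\mathcal Z)\ge c\sqrt{k/N}$ for $N\ge N_0$, where $c$ and $N_0$ depend only on $\sigma$ and $A$.*

**Proof of Lemma 4.6:** Constants in this proof depend on $\sigma$ and $A$. Consider one coordinate $i$, with laws $P_0$ and $P_1$ and log-likelihood ratio $\Lambda=\log(dP_1/dP_0)$. Let
$$\phi(t)=\int e^{\mathrm it\Lambda}\sqrt{dP_0\,dP_1}.$$
In $\mathcal Z$ this equals $\phi_0(t)=\exp\{-\sigma^2(t^2+1/4)/2\}$. In $\mathcal W$,
$$\phi(t)=\prod_je^{-\mathrm itw_{ij}u_{ij}}\{\cosh(u_{ij}/2)-2\mathrm it\sinh(u_{ij}/2)\}^{-w_{ij}}.$$

Note that $\tau_i\le CN^{-1/2}$. For $|t|\le N^{1/8}$, Taylor expansion gives
$$\phi(t)=\phi_0(t)\big\{1-\tfrac{\mathrm i}3\tau_i\,t(t^2+\tfrac14)+O((1+t^6)N^{-3/4})\big\}.$$
For all $t$, concavity of the logarithm gives
$$|\phi(t)|\le\prod_j(1+t^2u_{ij}^2)^{-w_{ij}/2}\le(1+A^2t^2/N)^{-cN},$$
and the integral of this bound over $|t|>N^{1/8}$ is $O(1/N)$.

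Let $r$ and $r_0$ be the densities of the image of $\sqrt{dP_0dP_1}$ under $\Lambda$ in $\mathcal W$ and $\mathcal Z$ respectively. Fourier inversion yields, uniformly on the line,
$$r=r_0+\tau_ir_1+O(N^{-3/4}).\tag{4.17}$$
Here $r_1$ is an odd Schwartz function that depends only on $\sigma$, and its Fourier transform vanishes only at zero.

Give the $\omega_i$ independent Bernoulli($p$) priors, and put $l=\log\{p/(1-p)\}$. Let $s_i$ and $s_i^0$ be minus the logarithm of the posterior probability of the true $\omega_i$, in $\mathcal W$ and $\mathcal Z$ respectively. For a function $\Phi$ with $|\Phi(s)|\le s+s^2$,
$$E\Phi(s_i)=\sqrt{p(1-p)}\int g_\Phi(x+l)\,r(x)\,dx,$$
where
$$g_\Phi(y)=e^{-y/2}\Phi(\log(1+e^y))+e^{y/2}\Phi(\log(1+e^{-y})).$$
The same formula holds for $s_i^0$ with $r_0$ in place of $r$, and $|g_\Phi(y)|\le C(1+y^2)e^{-|y|/2}$.

For $\Phi(s)=s$, the function $g_\Phi$ is even and positive. Hence $l\mapsto\int g_\Phi(x+l)r_1(x)dx$ is odd, and its Fourier transform is not identically zero. Fix $l$ so that this integral is positive. By (4.17), for large $N$ and every $\Phi$ as above,
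$$Es_i-Es_i^0\ge c_1N^{-1/2},\qquad|E\Phi(s_i)-E\Phi(s_i^0)|\le CN^{-1/2}.\tag{4.18}$$

For real $a$, consider the problem of choosing a list $\mathcal L\subset\{0,1\}^k$ with $|\mathcal L|\le e^a$, for the gain
$$\mathbf 1(\omega\in\mathcal L)-e^{-a}|\mathcal L|\in[-1,1].$$
The Bayes rule lists the points whose posterior probability exceeds $e^{-a}$. With $S=\sum_is_i$, its expected gain in $\mathcal W$ is
$$E(1-e^{S-a})_+=P(S+\xi\le a),$$
where $\xi$ is an independent standard exponential variable. The same holds in $\mathcal Z$ with $S^0=\sum_is_i^0$. By the definition of deficiency,
$$P(S^0+\xi\le a)-P(S+\xi\le a)\le2\delta(\mathcal W,\mathcal Z)\qquad\text{for all }a.$$

Let $\chi(a)=\tanh\{(a-ES^0)/L\}$, where $L=C_1\sqrt k$ and $C_1$ is a large constant. Integrating against $\chi'(a)\,da$ gives
$$E\chi(S+\xi)-E\chi(S^0+\xi)\le4\delta(\mathcal W,\mathcal Z).\tag{4.19}$$

To bound the left side from below, replace the $s_i^0$ by the $s_i$ one at a time. At step $i$, let $V$ be $\xi$ plus the other $k-1$ summands. By (4.18) and $k\le N$, we have $E(V-ES^0)^2\le Ck$. Hence $E\chi'(V)\ge1/(2L)$. Also,
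$$|\chi(V+s)-\chi(V)-\chi'(V)s|\le s^2/L^2.$$
Applying (4.18) conditionally on $V$, we see that each replacement increases the expectation by at least
$$N^{-1/2}\Big(\frac{c_1}{2L}-\frac C{L^2}\Big)\ge\frac{c_1}{4L\sqrt N}.$$
Summing over $i$ and using (4.19) proves the lemma. $\square$

**Proof of Theorem 3.1:** *Upper bound.* For $\beta\le2$ this is immediate from Theorem 2.1. For $\beta>2$ we show that every $f\in\Sigma(\varepsilon)$ satisfies
$$\int_0^\pi(f'/f)^2\le C(\varepsilon^{-2/\beta}+\varepsilon^{-1/2}).\tag{4.20}$$
This suffices. If $\varepsilon\ge n^{-\beta}$, then $n^{-1}\varepsilon^{-2/\beta}\le n^{-(2\beta-1)/(2\beta+1)}\varepsilon^{-4/(2\beta+1)}$, and otherwise $r_n(\varepsilon)=1$.

We use a local scale of the kind introduced by Fefferman and Phong [9]:
$$\ell=\ell(x)=\max_{0\le j\le b}|f^{(j)}(x)|^{1/(\beta-j)}\in[\varepsilon^{1/\beta},C].$$
Taylor's formula gives $|f^{(j)}|\le C\ell^{\beta-j}$ on $[x-2\ell,x+2\ell]$ for all $j\le b$. For an index $j_0$ attaining the maximum, it also gives $|f^{(j_0)}|\ge\ell^{\beta-j_0}/2$ on $I_x=(x-c\ell,x+c\ell)$.

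For $y\in I_x$ and $|t|\le\ell$ we have $0\le f(y)+tf'(y)+C\ell^{\beta-2}t^2$. Taking $|t|=c\{f(y)/\ell^{\beta-2}\}^{1/2}$ shows that $|f'|\le C\ell^{\beta/2-1}f^{1/2}$ on $I_x$.

If $j_0\ge1$, Rolle's theorem divides $I_x$ into at most $b$ intervals on which $f$ is monotone. Therefore
$$\int_{I_x}(f'/f)^2\le C\ell^{\beta/2-1}\int_{I_x}|f'|f^{-3/2}\le C\ell^{\beta/2-1}\varepsilon^{-1/2}.$$
If $j_0=0$, the integral is at most $C/\ell$, and the same bound holds because $\ell^\beta\ge\varepsilon$.

Cover $[0,\pi]$ by finitely many $I_x$, with each point in at most two of them. Their scales have a sum of at most $C$. Since $\ell^{\beta/2-2}\le C(1+\varepsilon^{1/2-2/\beta})$, summation proves (4.20).

*Lower bound.* As in [10], we embed the sample in a periodic series. For an integer $r\ge1$, let $n'$ be the odd member of $\{n+r,n+r+1\}$, and put $\lambda_j=2\pi j/n'$. Consider the Gaussian series of period $n'$ with autocovariance
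$$\frac{2\pi}{n'}\sum_{j=0}^{n'-1}f(\lambda_j)e^{it\lambda_j}=\sum_{s\in\mathbb Z}\gamma(t+sn').$$
By sufficiency, it is equivalent to the experiment $\mathcal W$ of independent variables $f(\lambda_j)\mathrm{Gamma}(w_j)$, $0\le j<n'/2$, where $w_0=1/2$ and $w_j=1$ otherwise.

At lags below $n$, this autocovariance differs from $\gamma$ by at most $\sum_{|s|>r}|\gamma(s)|$. The covariance matrix of the sample has eigenvalues at least $2\pi\varepsilon$. By (4.1), on any subfamily of $\Sigma(\varepsilon)$,
$$\delta(\mathcal E_n,\mathcal G_n)\ge\delta(\mathcal W,\mathcal G_n)-Cn\varepsilon^{-1}\sup_f\sum_{|s|>r}|\gamma(s)|.\tag{4.21}$$
We apply this to two subfamilies.

*(a) A wide band of low power.* Put
$$k=\big\lfloor\min\{(n/\varepsilon^2)^{1/(2\beta+1)},\sqrt n\}\big\rfloor,\qquad N=n/k,\qquad r=\lceil kN^{1/4}\rceil,$$
so that $1\le k\le\sqrt n\le N$. Fix a nonzero $\psi_2\in C_c^\infty(0,1)$ with $\psi_2\ge0$. For $|\lambda|\le\pi$ define
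$$u_i(\lambda)=aN^{-1/2}\psi_2(k|\lambda|/\pi-i+1),\qquad f_\omega=\varepsilon\exp\Big(\sum_{i=1}^k\omega_iu_i\Big).$$
Since $\varepsilon N^{-1/2}k^\beta\le1$ and $M>1$, all $f_\omega$ lie in $\Sigma(\varepsilon)$ for a small fixed $a>0$.

On this family, $\mathcal G_n$ is equivalent to $\mathcal Z$ with
$$\sigma^2=\frac n{2\pi}\int_0^\pi u_i^2=\frac{a^2}2\int_0^1\psi_2^2.$$
For $\nu=2,3$, the function $u_i^\nu$ has total variation $O(N^{-\nu/2})$. Hence
$$\sum_jw_ju_i(\lambda_j)^\nu=\frac{n'}{2\pi}\int_0^\pi u_i^\nu+O(N^{-\nu/2}).\tag{4.22}$$
As $n'/n=1+O(N^{-3/4})$, the conditions of Lemma 4.6 hold.

Integration by parts gives $|\gamma(s)|\le C_L\,\varepsilon(k/|s|)^L$ for every $L$, and $r/k\ge n^{1/8}$. The last term of (4.21) is therefore $O(n^{-2})$. For large $n$ we obtain
$$\delta(\mathcal E_n,\mathcal G_n)^2\ge c\,\frac{k^2}n\ge c\min\Big\{1,\ n^{-\frac{2\beta-1}{2\beta+1}}\varepsilon^{-\frac4{2\beta+1}}\Big\}.$$

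*(b) A quadratic near-zero.* Put $N=n\sqrt\varepsilon$, and first suppose that $N$ is at least a large constant $N_1$. Let
$$f_0=\varepsilon+a(1-\cos\lambda),\qquad f_1=f_0+\eta\varepsilon,\qquad u=\log(f_1/f_0),$$
where $a>0$ is small and fixed. For $0<\eta\le1$ and $\nu=2,3$, the quantity $n\int_0^\pi u^\nu$ has exact order $N\eta^\nu$.

Choose $\eta$ so that $(n/2\pi)\int_0^\pi u^2=1$. Then $\eta$ has exact order $N^{-1/2}$, and $f_0,f_1\in\Sigma(\varepsilon)$. The function $u$ is monotone on $[0,\pi]$ and at most $\eta$, so (4.22) holds for it.

Take $r=1$. The last term of (4.21) vanishes, and Lemma 4.6 applies with $k=\sigma=1$. This gives
$$\delta(\mathcal E_n,\mathcal G_n)^2\ge\frac c{n\sqrt\varepsilon}.$$
If $n\sqrt\varepsilon<N_1$, use the same pair with $\varepsilon$ increased to $N_1^2/n^2$, which gives a constant lower bound. Together, (a) and (b) prove the lower bound $c\,r_n(\varepsilon)$. Finally, $r_n(\varepsilon_n)\to0$ is equivalent to (3.1). $\square$

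**Proof of Corollary 2.1:** Here the constants may also depend on $c_0$. Let $f\in\mathcal Q(\varepsilon)$. Since $\beta\ge2$ and $f\le M$,
$$\int_0^\pi f^{-\frac4{2\beta+1}}\le C\int_{\mathbb R}(\varepsilon+x^2)^{-\frac{2\beta}{2\beta+1}}dx\le C(\sqrt\varepsilon)^{-\frac{2\beta-1}{2\beta+1}}.$$
Positivity and the Lipschitz bound on $f'$ give $f'^2\le Cf$, so $\int(f'/f)^2\le C\int f^{-1}\le C\varepsilon^{-1/2}$. Therefore
$$R_n(f)\le C(n\sqrt\varepsilon)^{-\frac{2\beta-1}{2\beta+1}}+C(n\sqrt\varepsilon)^{-1},$$
and sufficiency follows from Theorem 2.1.

For necessity, the pairs used in part (b) of the preceding proof belong to $\mathcal Q(\varepsilon)$ when $c_0\le\min(1,2a/\pi^2)$. Hence $\Delta_n(\mathcal Q(\varepsilon))^2\ge c\min\{1,(n\sqrt\varepsilon)^{-1}\}$. $\square$
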